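# Confounder Adjustment via Fixed-Width Credible Regions

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** Regularizing the confounders in a Bayesian outcome model can bias the posterior of the exposure effect. The usual remedies tailor the prior to the exposure or use the data a second time to correct the posterior. We show that changing the loss function can be enough. In the partially linear model with normal outcome and exposure errors, we report the center of the most probable interval of a fixed width. This Bayes rule is asymptotically efficient for every prior satisfying a prior mass condition, at a rate faster than $n^{-1/4}$, along one line of regression functions. The probability outside the interval gives a consistent standard error, and no exposure model is fitted. When both regressions have at most $s$ nonzero, bounded coefficients among $p$ covariates, ordinary model averaging qualifies if $s\log(np)=o(\sqrt n)$. For $p\ge n$, growing $s$ and a sparse eigenvalue condition, the critical half-width is of order $s\log p/\sqrt n$, and the usual credible intervals of the same posterior can have coverage tending to zero. For general models with bounded log densities, we give for each smooth estimand a loss whose Bayes rule is efficient under prior mass and covering conditions alone.

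**KEY WORDS:** Bayes rule; Confounder adjustment; Credible region; Regularization-induced confounding; Semiparametric efficiency.

## 1. Introduction

An analyst who estimates the effect of an exposure $X$ on an outcome $Y$ from many potential confounders $U$ has to regularize. A prior that predicts well will discard covariates that add little to the prediction of $Y$ once $X$ is known. Some of these are strongly related to $X$, and their contribution is then credited to the exposure. This bias is well documented for Bayesian model averaging (BMA; Wang et al., 2012) and for shrinkage priors (Hahn et al., 2018). More generally, a posterior can converge at the optimal rate and still be badly centered for a smooth functional (Castillo and Rousseau, 2015). Ritov et al. (2014) collect examples in which priors not tailored to the estimand fail. They work almost entirely with quadratic-type losses and expect the difficulties to extend to other procedures.

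One family of remedies changes the prior so that it depends on the exposure or on its model (Wang et al., 2012; Hahn et al., 2018; Yang, 2019; Ray and van der Vaart, 2020; Castillo et al., 2024). A second family corrects posterior draws with an estimated influence function (Breunig et al., 2025; Yiu et al., 2025), or replaces the likelihood by an orthogonal criterion (Javurek et al., 2026). The correction of Yiu et al. (2025) applies to very general priors. It returns to the data, however, and is not a Bayes decision under the original posterior.

Wilson and Reich (2014) argued for a third route: the prior should express beliefs, and concern about confounding should be expressed by the loss. They penalized models within credible regions for the outcome and exposure regressions and proved a pointwise oracle property for a fixed number of covariates. In that regime the full model is already efficient. Their argument therefore leaves a basic question open. When the posterior itself is biased, can a loss function recover efficient and uniformly valid inference?

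In this paper we show that it can. Regularization may displace the bulk of the posterior by many standard errors, but it displaces the far tails much less. A loss that ignores small errors makes the Bayes rule balance the two tails.

We prove three results. In the normal partially linear model, a fixed zero–one loss gives an efficient estimator under a prior mass condition alone (Theorem 1). A lower bound shows how wide the tolerance of that loss must be (Theorem 2). In models with bounded log densities, an analogous loss works for every smooth estimand, including the average effect of a binary exposure on a binary outcome (Theorem 3). The rates are those familiar from frequentist debiasing (Belloni et al., 2014). To our knowledge, it has not been shown before that Bayes rules attain them for general untailored priors, including priors for which the Bernstein–von Mises theorem fails.

## 2. Methods

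### 2.1 Modeling approach

We condition on the covariates and assume the outcome and exposure models

$$\mathbf Y=\theta_0\mathbf X+\mathbf f+\sigma_y\boldsymbol\epsilon,\qquad \mathbf X=\mathbf g+\sigma_x\boldsymbol\xi, \tag{1}$$

where $\boldsymbol\epsilon$ and $\boldsymbol\xi$ are independent $N(0,\mathbf I_n)$. The unknown vectors $\mathbf f$ and $\mathbf g$ are functions of the covariates. Write $r=\sigma_y/\sigma_x$.

The analyst fits only the outcome model $\mathbf Y\mid\mathbf X\sim N(\theta\mathbf X+\mathbf h,\sigma^2\mathbf I)$. The prior may depend on the covariates but not on $\mathbf X$. We write it, up to a constant factor, as $d\theta\,\Pi_\theta(d\mathbf h,d\sigma)$, where each $\Pi_\theta$ has total mass at most one. This covers a flat prior on $\theta$ with a proper prior on the remaining parameters. It also covers every proper prior under which $\theta$ has a bounded density.

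For a tolerance $\Delta>0$, the loss is $1\{|a-\theta|>\Delta\}$. The Bayes rule and its posterior risk are

$$\tilde\theta\in\operatorname*{argmin}_a\ \mathrm{pr}(|\theta-a|>\Delta\mid\text{data}),\qquad \alpha=\mathrm{pr}(|\theta-\tilde\theta|>\Delta\mid\text{data}). \tag{2}$$

Thus $\tilde\theta\pm\Delta$ is the most probable interval of width $2\Delta$, and its level is $1-\alpha$. As the standard error we use $\tilde r/\sqrt n$, where

$$\tilde r=\Delta\,(\alpha^{-2/n}-1)^{-1/2}. \tag{3}$$

Both quantities depend on the data only through the marginal posterior of $\theta$. Estimators of the form (2) are classical (Weiss and Wolfowitz, 1967). What matters here is that $\Delta$ is much larger than the posterior spread.

### 2.2 Reformulation of the posterior

Our benchmark is an oracle who knows $E\mathbf X$ and $E\mathbf Y$ and regresses one residual on the other, as in Robinson (1988). The oracle's estimate and scale are

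$$\theta^*=\theta_0+r\,\frac{\boldsymbol\xi^T\boldsymbol\epsilon}{\|\boldsymbol\xi\|^2},\qquad r^*=r\,\frac{\|\boldsymbol\epsilon_\perp\|}{\|\boldsymbol\xi\|},$$

where $\boldsymbol\epsilon_\perp$ is the component of $\boldsymbol\epsilon$ orthogonal to $\boldsymbol\xi$. The ratio $\sqrt{n-1}(\theta^*-\theta_0)/r^*$ is exactly $t_{n-1}$. The asymptotic variance of $\theta^*$ is the efficiency bound $r^2/n$.

For every fixed $t$, model (1) gives

$$\mathbf Y-t\mathbf X\sim N(\mathbf h_t,\sigma_t^2\mathbf I),\qquad \mathbf h_t=\mathbf f-(t-\theta_0)\mathbf g,\qquad \sigma_t^2=\sigma_y^2+(t-\theta_0)^2\sigma_x^2. \tag{4}$$

So even at a wrong value of $t$, the regression of $\mathbf Y-t\mathbf X$ on the covariates has normal errors. Let $m_t(\mathbf z)=\int N(\mathbf z;\mathbf h,\sigma^2\mathbf I)\,\Pi_t(d\mathbf h,d\sigma)$ be the marginal likelihood of that regression, and define

$$R(t)=m_t(\mathbf Y-t\mathbf X)\left(2\pi e\,\|\mathbf Y-t\mathbf X-\mathbf h_t\|^2/n\right)^{n/2}.$$

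Since $\|\mathbf Y-t\mathbf X-\mathbf h_t\|^2=\sigma_x^2\|\boldsymbol\xi\|^2\{r^{*2}+(t-\theta^*)^2\}$, the posterior density of $\theta$ at $t$ is proportional to

$$R(t)\,S\!\left(\frac{t-\theta^*}{r^*}\right),\qquad S(v)=(1+v^2)^{-n/2}. \tag{5}$$

The second factor is symmetric about the oracle estimate, and the prior enters only through $R$. This explains the method. Suppose $\log R$ varies by about $K$ and $r=1$. Near its peak $\log S$ is flat, so the mode can move by $\sqrt{K/n}$. At distance $\Delta$ its slope is about $n\Delta$, so the point that balances the tails moves by only $K/(n\Delta)$.

### 2.3 Simplification under linear models

Suppose $\mathbf f=\mathbf U\boldsymbol\beta$ and $\mathbf g=\mathbf U\boldsymbol\gamma$. At $t=\theta_0\pm\Delta$, the regression (4) has coefficients $\boldsymbol\beta\mp\Delta\boldsymbol\gamma$. Covariate $j$ matters in at least one tail when

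$$\max(|\beta_j-\Delta\gamma_j|,\,|\beta_j+\Delta\gamma_j|)=|\beta_j|+\Delta|\gamma_j|$$

is large. For $\Delta=1$, this is the quantity that Wilson and Reich (2014) estimate from two fitted models to form their penalty weights. The tails of the outcome posterior respond to it automatically.

### 2.4 Extension to other models and estimands

Outside the normal model, the two tails need not decay at the same rate. We restore the balance by measuring error with the Kullback–Leibler divergence.

Let $Z_1,\dots,Z_n$ be independent, with densities $P=(p_1,\dots,p_n)$ relative to a probability measure $\nu$. Fixed covariates are absorbed in the index $i$. For a tuple of functions $w=(w_1,\dots,w_n)$, write

$$Pw=\frac1n\sum_i\int w_ip_i\,d\nu,\qquad \mathbb P w=\frac1n\sum_iw_i(Z_i),\qquad \|w\|^2=\frac1n\sum_i\int w_i^2\,d\nu .$$

Put $\mathrm{KL}(Q,P)=Q\log(q/p)$ and $\rho(P,Q)=\|\log p-\log q\|$. Let $\mathcal P_B$ be the set of tuples with $|\log p_i|\le B$ for all $i$.

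For an estimand $\psi$ defined on $\mathcal P_{4B}$ and a constant $\lambda\in(0,1]$, let

$$D(a,P)=\inf_{Q\in\mathcal P_{4B}}\{\mathrm{KL}(Q,P)+\lambda|\psi(Q)-a|\}. \tag{6}$$

This is a softened divergence between $P$ and the hypothesis $\psi=a$, related to the intrinsic discrepancy of Bernardo and Rueda (2002). It is nonnegative and vanishes at $a=\psi(P)$. We consider the two losses

$$L_1(a,P)=e^{nD(a,P)}-1,\qquad L_2(a,P)=\exp\{-e^{1/D(a,P)}\}, \tag{7}$$

with $L_2=0$ when $D=0$. Neither involves the observations $Z_i$, the prior or the true distribution. The second is a bounded, fixed function of $D$ that is very flat at zero, so it is a smooth counterpart of the tolerance loss.

## 3. Theoretical Results

We begin with model (1). For $K\ge1$, say that the prior has *cost at most $K$ at $t$* if

$$\Pi_t\left\{\|\mathbf h-\mathbf h_t\|^2\le K\sigma_t^2,\ \ \sigma_t^2\le\sigma^2\le(1+K/n)\sigma_t^2\right\}\ge e^{-K}. \tag{8}$$

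This is the usual kind of prior mass condition for learning the regression (4) at rate $\sqrt{K/n}$ (Ghosal et al., 2000).

**ASSUMPTION 1:** The prior has cost at most $K$ at every $t$ with $|t-\theta_0|\le2\Delta$.

**THEOREM 1:** *For each $A>0$ there is a constant $C$, depending only on $A$, with the following property. Let $0<\delta<1$ and $M=K+\log(n/\delta)$. Suppose that model (1) and Assumption 1 hold and that $Cr\sqrt{M/n}\le\Delta\le Ar$. Then, with probability at least $1-\delta$, the posterior is proper and every Bayes rule (2) satisfies*

$$|\tilde\theta-\theta^*|\le\frac{Cr^2M}{n\Delta},\qquad \left|\frac{\tilde r}{r^*}-1\right|\le\frac{Cr^2M}{n\Delta^2}.$$

**REMARK 1:** If $\Delta$ and $r$ are fixed and $K=o(\sqrt n)$, then $\tilde\theta$ is asymptotically efficient and the Wald interval based on (3) has the oracle's limiting coverage and length. The theorem uses the ordinary posterior. It needs no entropy bound, sample splitting or invariance of the prior, and the analyst does not need to know $K$.

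For sparse linear models, let $p\ge2$, $1\le s\le p$, and let the columns of $\mathbf U$ satisfy $\|\mathbf U_j\|^2\le n$. Let $\Theta_s$ be the set of parameters for which $\boldsymbol\beta$ and $\boldsymbol\gamma$ each have at most $s$ nonzero entries and $|\beta_j|$, $|\gamma_j|$, $|\log\sigma_x|$ and $|\log\sigma_y|$ are at most a fixed positive constant. By the *BMA prior* we mean independent priors of the following form: $\theta$ is flat, $\sigma^2$ is inverse gamma, and each coefficient of $\mathbf U$ is zero with probability $1-1/p$ and standard normal otherwise.

**COROLLARY 1:** *Use the BMA prior, with $\Delta=\Delta_n$ bounded and $s\log(np)=o(\sqrt n\,\Delta)$. Then, uniformly over $\Theta_s$,*

$$\sqrt n(\tilde\theta-\theta_0)/r\to N(0,1)\ \text{in distribution},\qquad \tilde r/r\to1\ \text{in probability}.$$

No condition is placed on the correlations among the covariates or on the smallest nonzero coefficient.

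The next theorem shows that a wide tolerance is necessary. It applies to every prior that gives reasonable weight to the absence of covariate effects.

**THEOREM 2:** *Let $\theta_0=0$ and $\sigma_x=\sigma_y=1$. Let $H=H_n$ satisfy $\log n=o(H)$ and $H=o(n)$. Take $\lceil e^H\rceil$ vectors $\mathbf g_j$ with $\|\mathbf g_j\|\le n$ and $\|\mathbf g_j-\mathbf g_k\|\ge1000\sqrt n$ for $j\ne k$. Suppose that, when $\mathbf f=\mathbf g=0$, the prior has cost at most $K_0=o(H)$ at every $t\in[0,2]$. Let $1/n\le\Delta\le1$ and $\Delta=o(H/\sqrt n)$.*

*Then there are sequences $j$ and $c\in(0,2)$ such that, when $\mathbf g=\mathbf g_j$ and $\mathbf f=c\,\mathbf g_j$, with probability tending to one every Bayes rule (2) satisfies*

$$\tilde\theta-\theta_0\ \ge\ c_0\min\left\{\frac{H}{n\Delta},\ \sqrt{\frac Hn}\right\},$$

*where $c_0>0$ is an absolute constant. Under the parameters chosen for $\Delta=1/n$, the posterior probability of $\{\theta\le\theta_0+c_0\sqrt{H/n}\}$ tends to zero in probability.*

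**COROLLARY 2:** *Use the BMA prior. Suppose that $p\ge n$, $s\to\infty$, $s\log p=o(\sqrt n)$, and $\|\mathbf U\mathbf b\|^2\ge c_1n\|\mathbf b\|^2$ for all $2s$-sparse $\mathbf b$ and a constant $c_1>0$. If $\Delta\ge1/n$ and $\Delta=o(s\log p/\sqrt n)$, then $\sqrt n(\tilde\theta-\theta_0)\to\infty$ in probability along a sequence in $\Theta_s$. There is also a sequence in $\Theta_s$ along which every equal-tailed credible interval of fixed level has coverage tending to zero.*

**REMARK 2:** The two corollaries concern the same prior and the same parameter space. Together they locate the critical half-width at the order $s\log p/\sqrt n$. They also show that the posterior can put almost all of its mass a diverging number of standard errors from the truth while the Bayes rule with fixed $\Delta$ remains efficient.

We now turn to the setting of Section 2.4, with true distribution $P_0\in\mathcal P_B$ and a proper prior $\Pi$ on $\mathcal P_B$.

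**ASSUMPTION 2:** There is a tuple $\phi$ with $|\phi_i|\le B$, $\int\phi_ip_{0i}\,d\nu=0$ and $P_0\phi^2\ge1/B$ such that, for all $Q\in\mathcal P_{4B}$,

$$|\psi(Q)-\psi(P_0)-Q\phi|\le\mathrm{KL}(Q,P_0)/(2\lambda).$$

Thus $\phi$ is the influence function, the remainder is of second order, and $\lambda$ is small enough to absorb the constant in the remainder. The oracle estimator is $\psi^*=\psi(P_0)+\mathbb P\phi$. Let $P_t$ be the least favorable path, whose densities are proportional to $p_{0i}e^{t\phi_i}$.

**ASSUMPTION 3:** For some $K\ge1$:

(a) $\Pi\{\rho(P,P_t)\le\sqrt{K/n}\}\ge e^{-K}$ for all $|t|\le\lambda$;

(b) countably many sets $A_j$ of $\rho$-diameter at most $\sqrt{K/n}$ cover a set of prior probability one and satisfy $\sum_j\Pi(A_j)^{1/2}\le e^K$.

**THEOREM 3:** *Suppose Assumptions 2 and 3 hold, let $0<\delta<1$, and put $M=K+\log(n/\delta)$. There are constants $C$ and $n_0$, depending only on $B$ and $\lambda$, such that each of the following holds with probability at least $1-\delta$.*

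*(i) A Bayes rule under $L_1$ exists, and every such rule satisfies $|\tilde\psi-\psi^*|\le CM/n$.*

*(ii) If $n\ge n_0$ and $M\le n/\log^6n$, a Bayes rule under $L_2$ exists, and every such rule satisfies $|\tilde\psi-\psi^*|\le M\log^3n/n$.*

**REMARK 3:** The Bayes rule is therefore within $o_p(n^{-1/2})$ of the oracle if $K=o(\sqrt n)$ in case (i), or if $K=o(\sqrt n/\log^3n)$ in case (ii). For identically distributed data, all tuples may be restricted to have equal components, with no change to the proof. In that case $\psi^*$ is the usual efficient linear expansion.

**REMARK 4:** Conditions like Assumption 3 are used to prove posterior contraction, and part (b) is the summability condition of Walker et al. (2007). The only addition is that the prior mass condition must hold along $P_t$. The change-of-measure condition of Castillo and Rousseau (2015) is not required. One posterior therefore serves every smooth estimand whose least favorable path the prior can learn.

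As an example, let $Z_i=(X_i,Y_i)\in\{0,1\}^2$ and $U_i\in[0,1]^p$. Let $\eta_i$ be the propensity score and $\mu_i(x)=E(Y_i\mid X_i=x)$. The average effect over the observed covariates is $\psi=n^{-1}\sum_i\{\mu_i(1)-\mu_i(0)\}$, and

$$\phi_i(x,y)=\left(\frac{x}{\eta_i}-\frac{1-x}{1-\eta_i}\right)\{y-\mu_i(x)\}.$$

Here $\psi^*$ is the augmented inverse probability weighted estimator computed with the true nuisance functions.

**COROLLARY 3:** *Suppose the logits of $\eta$, $\mu(0)$ and $\mu(1)$ depend on an unknown set of $d$ covariates, with $d$ fixed, and lie in a fixed Hölder ball of order $\omega>d/2$. Suppose $\log p=o(\sqrt n/\log^3n)$. Give the three logits the independent spline priors described in Appendix A.5. Then, for suitable constants $B$ and $\lambda$, the Bayes rules under both losses in (7) equal $\psi^*+o_p(n^{-1/2})$.*

All proofs are in the Appendix.

## 4. Computation and tuning

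The probability $\alpha$ is exponentially small, so ordinary posterior draws will not reach the region that determines (2). One should instead evaluate $m_t(\mathbf Y-t\mathbf X)$ over values of $t$. Each evaluation is the marginal likelihood of a regression of $\mathbf Y-t\mathbf X$ on the covariates.

Three evaluations already give an estimator with the same order of accuracy. Fix a nonrandom $t_0$, and suppose that $r$, $1/r$, $\Delta$, $1/\Delta$ and $|t_0-\theta_0|$ are bounded. Suppose the cost is at most $K=o(n)$ at $t_j=t_0+j\Delta$ for $j=-1,0,1$, and put $y_j=m_{t_j}(\mathbf Y-t_j\mathbf X)^{-2/n}$. Lemma 1 in the Appendix and Markov's inequality give $\log R(t_j)=O_p(K)$. Hence the $y_j$ are proportional to $r^{*2}+(t_j-\theta^*)^2$ up to factors $1+O_p(K/n)$, and the vertex of the parabola through them is

$$t_0-\frac{\Delta\,(y_1-y_{-1})}{2(y_1-2y_0+y_{-1})}=\theta^*+O_p(K/n).$$

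Numerical errors of order $o(\sqrt n)$ in the three log marginal likelihoods add only $o_p(n^{-1/2})$ to this expression.

The only tuning parameter in (2) is $\Delta$. Every fixed value for which Assumption 1 holds with $K=o(\sqrt n)$ gives the same limiting distribution. The bound in Theorem 1 suggests a value of the order of $\sigma_y/\sigma_x$.

## 5. Discussion

Wilson and Reich (2014) proposed that confounding be handled by the loss and that the prior be left alone. Our results show that this division of labor works in high-dimensional and nonparametric problems where the posterior is biased. As in profile likelihood theory (Murphy and van der Vaart, 2000), the argument runs along a least favorable path. We follow that path far enough from the truth that the likelihood dominates the irregularities of the prior, so crude evidence bounds are sufficient.

The results have limits. The prior must be able to learn the whole path faster than $n^{-1/4}$, so we do not obtain the trade-off between a rough and a smooth nuisance function that doubly robust corrections allow. For the same reason there is no conflict with the impossibility result of Robins and Ritov (1997), which concerns arbitrarily rough functions. Theorem 1 uses normal exposure errors, and the interval based on (3) is a confidence interval computed from the posterior, not a credible interval. For Theorem 3 we provide neither an algorithm nor a standard error. We have not optimized the constants or studied performance at moderate sample sizes.

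## Appendix

Constants $C$ may change from line to line.

### A.1 Bounds on the posterior

The first lemma adapts the standard bounds on a marginal likelihood (Barron, 1999; Ghosal et al., 2000).

**LEMMA 1:** *Let $p_t$ be the normal density in (4). Then $R(t)\le(m_t/p_t)(\mathbf Y-t\mathbf X)$ and $E\,R(t)\le1$ for every $t$. If the cost at $t$ is at most $K$, then $E\,R(t)^{-1/3}\le3e^K$.*

*Proof.* Let $W=\|\mathbf Y-t\mathbf X-\mathbf h_t\|^2/(n\sigma_t^2)$ and $T=n(W-1-\log W)/2\ge0$. Substitution gives $R(t)=e^{-T}(m_t/p_t)(\mathbf Y-t\mathbf X)$. The first two claims follow because $m_t$ is nonrandom and integrates to at most one.

Since $nW$ is $\chi^2_n$, Chernoff's bound gives $\mathrm{pr}(T>z)\le2e^{-z}$, so $E\,e^{T/2}\le3$. If $p'$ is the $N(\mathbf h,\sigma^2\mathbf I)$ density with $(\mathbf h,\sigma)$ in the set (8), then

$$\int\frac{p_t^2}{p'}=\left\{\frac{\sigma^4}{\sigma_t^2(2\sigma^2-\sigma_t^2)}\right\}^{n/2}\exp\left(\frac{\|\mathbf h-\mathbf h_t\|^2}{2\sigma^2-\sigma_t^2}\right)\le e^{3K/2}.$$

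Restrict $\Pi_t$ to that set, normalize it, and apply Jensen's inequality to $x\mapsto1/x$. This gives $E(p_t/m_t)\le e^{5K/2}$. By Hölder's inequality, $E\,R(t)^{-1/3}\le e^{5K/6}3^{2/3}$. ∎

A linear change of the variable $t$ multiplies (5) by a constant, so we take $\theta_0=0$ and $r=1$. The posterior of $v=(\theta-\theta^*)/r^*$ is proportional to the measure

$$\Gamma(V)=\int_VR(\theta^*+r^*v)S(v)\,dv .$$

On this scale the tolerance is $\ell=\Delta/r^*$, and $\tilde\theta=\theta^*+r^*\tilde a$, where $\tilde a$ minimizes $J(a)=\Gamma(|v-a|>\ell)$. When $0<\Gamma(\mathbb R)<\infty$ a minimizer exists, because the mass of the window is continuous in $a$ and vanishes at infinity.

Suppose $n\ge2$, $|\theta^*|\le1$ and $1/2\le r^*\le2$. Then $1+t^2\le8(1+v^2)$ for $t=\theta^*+r^*v$. For $x\ge0$ and measurable $V\subset\{|v|\ge x\}$, it follows that

$$\Gamma(V)\le16(1+x^2)S(x)\int_{\theta^*+r^*V}\frac{R(t)}{1+t^2}\,dt. \tag{A1}$$

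Hölder's inequality gives $|I|^4\le(\int_IR)(\int_IR^{-1/3})^3$ for every interval $I$, and $|(\log S)'|\le n/2$. Hence, if $V$ is an interval of length $1/n$ and $\theta^*+r^*V\subset I_0$,

$$\Gamma(V)\ge C^{-1}n^{-4}\left(\int_{I_0}R^{-1/3}\right)^{-3}\sup_VS. \tag{A2}$$

Finally, for $0\le x\le y$,

$$\frac{n(y^2-x^2)}{2(1+y^2)}\le\log\frac{S(x)}{S(y)}\le\frac{n(y^2-x^2)}2. \tag{A3}$$

### A.2 Proof of Theorem 1

If the constant in the theorem is large enough, its hypothesis makes $M/n$ as small as we need. Normal and $\chi^2$ tail bounds then give, with probability at least $1-\delta/2$,

$$|\theta^*|\le C_1\sqrt{M/n}\le\min(1,\Delta/2),\qquad 1/2\le r^*\le2,$$

with $C_1$ absolute. By Lemma 1, Fubini's theorem and Markov's inequality, with probability at least $1-\delta/2$,

$$\int\frac{R(t)}{1+t^2}\,dt\le\frac{16}\delta,\qquad\int_{-2\Delta}^{2\Delta}R^{-1/3}\le\frac{48Ae^K}\delta .$$

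Work on the intersection of these events, and note that $\ell\le2A$. The image of $\{|v|\le\ell+1/n\}$ lies in $[-2\Delta,2\Delta]$. By (A1) and (A2), there is $C_2=C_2(A)$ such that

$$\Gamma(\mathbb R)\le e^{C_2M},\qquad J(0)\le e^{C_2M}S(\ell),\qquad\Gamma(V)\ge e^{-C_2M}\sup_VS$$

for every interval $V$ of length $1/n$ in $\{|v|\le\ell+1/n\}$. In particular $\Gamma(\mathbb R)\ge e^{-C_2M}$, and the posterior is proper.

If $0\le a\le\ell$, the interval $[a-\ell-1/n,\,a-\ell)$ lies outside the window centered at $a$. If $a>\ell$, the interval $[-1/n,0]$ does. Negative $a$ is symmetric. Therefore, for all $a$,

$$J(a)\ge e^{-C_2M}S\{\ell-\min(|a|,\ell)\}. \tag{A4}$$

Put $z=\min(|\tilde a|,\ell)$. Since $J(\tilde a)\le J(0)$, (A3) and (A4) give

$$\frac{nz\ell}{2(1+\ell^2)}\le\log\frac{S(\ell-z)}{S(\ell)}\le2C_2M .$$

Thus $z\le CM/(n\ell)$. The assumed lower bound on $\Delta$ makes this less than $\ell$, so $z=|\tilde a|$. This proves the first inequality.

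The same bounds give $e^{-2C_2M}S(\ell)\le\alpha\le e^{2C_2M}S(\ell)$. Hence

$$\alpha^{-2/n}-1=\ell^2+O(M/n)=\ell^2[1+O\{M/(n\ell^2)\}].$$

Substituting in (3) and using $\Delta=r^*\ell$ proves the second inequality. ∎

### A.3 Proof of Theorem 2

Let $\kappa=1/1000$, and let $b>0$ solve $nb(\Delta+b)=\kappa H$. Then

$$b\ge\min\left\{\frac{\kappa H}{2n\Delta},\ \sqrt{\frac{\kappa H}{2n}}\right\},\qquad b\to0,\qquad\sqrt n\,b\to\infty .$$

Set $c=\Delta+b$ if $\Delta\ge6b$, and $c=21b$ otherwise. In both cases $c\ge b$ and $nc^2\ge\kappa H$, and $c\le7/6$ for large $n$. Under parameter $j$,

$$\mathbf Y-t\mathbf X=(c-t)\mathbf g_j+\boldsymbol\epsilon-t\boldsymbol\xi .$$

We show that, for some $j$, the factor $R$ is small on $t\le c/2$ but not near $t=c$.

*Step 1: a packing argument.* Let $\mathcal E_j$ be the event that the projections of $\boldsymbol\epsilon$ and $\boldsymbol\xi$ on every unit vector $(\mathbf g_k-\mathbf g_j)/\|\mathbf g_k-\mathbf g_j\|$, $k\ne j$, are at most $2\sqrt H$ in absolute value. Its probability is at least $1-4e^{-H}$. For $t\le c/2$ we have $c-t\ge(c+|t|)/3\ge c(1+|t|)/6$, so

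$$\tfrac12(c-t)\|\mathbf g_k-\mathbf g_j\|\ge\tfrac{1000}{12}\sqrt{\kappa H}\,(1+|t|)>2\sqrt H(1+|t|).$$

On $\mathcal E_j$, therefore, $\mathbf Y-t\mathbf X$ belongs to the set $\mathcal V_{jt}$ of points strictly closer to $(c-t)\mathbf g_j$ than to any other $(c-t)\mathbf g_k$. These sets are disjoint in $j$. By Lemma 1,

$$\sum_jE_j\{R(t)1_{\mathcal E_j}\}\le\sum_j\int_{\mathcal V_{jt}}m_t\le1 .$$

Integrate over $t\le c/2$ against $(1+t^2)^{-1}$, and choose the $j$ with the smallest integral. For this $j$, Markov's inequality gives, with probability tending to one,

$$\int_{t\le c/2}\frac{R(t)}{1+t^2}\,dt\le e^{-H/2}. \tag{A5}$$

*Step 2: three posterior bounds.* Let $v_0=(c-\theta^*)/r^*$. Since $\theta^*$ and $r^*-1$ are $O_p(n^{-1/2})$, we have $v_0=c+o_p(b)$ and $\ell=\Delta+o_p(b)$. Also, with probability tending to one, $v\le c/3$ implies $\theta^*+r^*v\le c/2$. For $t\in[c,c+2/n]$ we have $\|\mathbf h_t\|\le2$, so the cost there is at most $10K_0$.

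Apply Lemma 1 and Markov's inequality with failure probability $1/n$, and then (A1), (A2) and (A5). With probability tending to one, for all $0\le x\le2$,

$$\Gamma(|v|\ge x)\le e^{o(H)}S(x),\qquad\Gamma(v\le c/3,\ |v|\ge x)\le e^{-H/2+o(H)}S(x),$$

$$\Gamma([v_0,v_0+1/n])\ge e^{-o(H)}S(v_0).$$

The remaining statements also hold with probability tending to one.

*Step 3: the case $\Delta\ge6b$.* If $a\le b/2$, the window misses $[v_0,v_0+1/n]$, so $J(a)\ge e^{-o(H)}S(v_0)$. On the other hand,

$$J(2b)\le e^{o(H)}S(\ell+2b)+e^{-H/2+o(H)}S(\ell-2b).$$

We have $(\ell+2b)^2-v_0^2\ge b(\Delta+b)$ and $v_0^2-(\ell-2b)^2\le7b(\Delta+b)$. By (A3),

$$J(2b)\le e^{o(H)}\left(e^{-\kappa H/10}+e^{-H/2+7\kappa H/2}\right)S(v_0).$$

This is smaller than $J(a)$ for every $a\le b/2$. Hence $\tilde a>b/2$.

*Step 4: the case $\Delta<6b$.* Here $\Gamma(v\le7b)\le e^{-H/2+o(H)}$. Since $nb^2\le\kappa H$, (A3) gives $\Gamma([v_0,v_0+1/n])\ge e^{-221\kappa H-o(H)}$. The posterior probability of $\{v\le7b\}$ therefore tends to zero. A window centered at $a\le b/2$ lies in this set. Because $2\ell\ge1/n$, some other window contains $[v_0,v_0+1/n]$ and has greater mass. Again $\tilde a>b/2$.

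In both cases $\tilde\theta\ge b/3$, which proves the first claim. The choice $\Delta=1/n$ falls under Step 4 and has $b\sim\sqrt{\kappa H/n}$, which proves the second. ∎

### A.4 Proof of Theorem 3

Write $\psi_0=\psi(P_0)$, $u=\log(p/p_0)$ and $\Lambda(w)=n^{-1}\sum_i\log\int e^{w_i}p_{0i}\,d\nu$. We use two elementary facts. The first is the Gibbs inequality

$$\mathrm{KL}(Q,P_0)\ge Qw-\Lambda(w), \tag{A6}$$

with equality when $q_i\propto p_{0i}e^{w_i}$. The second is that, for a random variable $W$ bounded by a constant depending on $B$,

$$EW\le\log Ee^W\le EW+C\,EW^2. \tag{A7}$$

A Bayes rule under $L_1$ minimizes

$$J_1(a)=\int\exp\{nD(a,P)+n\mathbb Pu\}\,d\Pi(P).$$

*Step 1: an upper bound at $\psi^*$.* For $P\in\mathcal P_B$ and $|t|\le\lambda$, let $w_t=\tfrac23(u-t\phi)$, and let $Q_{P,t}$ have densities proportional to $p_{0i}e^{w_{ti}}$. The unnormalized log densities are bounded by $5B/3$, so $Q_{P,t}\in\mathcal P_{4B}$.

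The function $k(t)=(Q_{P,t}-\mathbb P)\phi$ is continuous, and some $t\in[-\lambda,\lambda]$ satisfies $\lambda|k(t)|=tk(t)$. Indeed, take $t=\lambda$ if $k(\lambda)\ge0$, take $t=-\lambda$ if $k(-\lambda)\le0$, and otherwise take a zero of $k$. Use $Q=Q_{P,t}$ in (6) with this $t$. Assumption 2 and the equality case of (A6) give

$$\begin{aligned}D(\psi^*,P)+\mathbb Pu&\le\tfrac32\mathrm{KL}(Q,P_0)+(\mathbb P-Q)u+\lambda|k(t)|\\&=\tfrac32\{\mathrm{KL}(Q,P_0)+(\mathbb P-Q)w_t\}=\tfrac32\{\mathbb Pw_t-\Lambda(w_t)\}.\end{aligned}$$

The quantity $\mathcal L_{P,t}=\exp[n\{\mathbb Pw_t-\Lambda(w_t)\}]$ is the likelihood ratio of $Q_{P,t}$ to $P_0$. The last expression in the display is $2B$-Lipschitz in $t$. If $\mathcal T$ is the set of multiples of $1/n$ in $[-\lambda,\lambda]$, then

$$J_1(\psi^*)\le e^{2B}\sum_{t\in\mathcal T}\sum_j\int_{A_j}\mathcal L_{P,t}^{3/2}\,d\Pi. \tag{A8}$$

We may assume $A_j\subset\mathcal P_B$. Fix $P^j\in A_j$, and let $E_{j,t}$ denote expectation under $Q_{P^j,t}$. For $P\in A_j$, the functions $w_t$ for $P$ and $P^j$ differ by $\tfrac23\log(p/p^j)$. Applying both sides of (A7) to each observation gives $E_{j,t}(\mathcal L_{P,t}/\mathcal L_{P^j,t})^{3/2}\le e^{CK}$. A change of measure and Jensen's inequality now yield

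$$E\left(\int_{A_j}\mathcal L_{P,t}^{3/2}\,d\Pi\right)^{2/3}=E_{j,t}\left\{\int_{A_j}\left(\frac{\mathcal L_{P,t}}{\mathcal L_{P^j,t}}\right)^{3/2}d\Pi\right\}^{2/3}\le e^{CK}\,\Pi(A_j)^{2/3}.$$

By (A8), subadditivity of $x^{2/3}$ and Assumption 3(b), we have $E\,J_1(\psi^*)^{2/3}\le Cne^{CK}$. Hence, with probability at least $1-\delta/4$,

$$J_1(\psi^*)\le e^{CM}. \tag{A9}$$

*Step 2: a lower bound for all $a$.* Fix a nonrandom $t$ with $|t|\le\lambda$, and let $\mathcal N_t$ be the neighborhood in Assumption 3(a). For $P\in\mathcal N_t$, put $v=\log(p/p_t)$, where $p_t$ now denotes the densities of $P_t$. Then $|v_i|\le4B$ and $\|v\|^2\le K/n$. For $Q\in\mathcal P_{4B}$ we have $Qu=tQ\phi-\Lambda(t\phi)+Qv$. By Assumption 2,

$$\begin{aligned}\mathrm{KL}(Q,P)+\lambda|\psi(Q)-a|&\ge\mathrm{KL}(Q,P_0)-Qu+t\{\psi(Q)-a\}\\&\ge\tfrac12\mathrm{KL}(Q,P_0)-Qv+\Lambda(t\phi)+t(\psi_0-a).\end{aligned}$$

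By (A6) and (A7), the first two terms on the last line sum to at least $-\Lambda(2v)/2\ge-P_0v-C_3K/n$. Therefore

$$D(a,P)\ge x_t(a,P):=\Lambda(t\phi)+t(\psi_0-a)-P_0v-C_3K/n. \tag{A10}$$

Also,

$$x_t(a,P)+\mathbb Pu=t(\psi^*-a)+(\mathbb P-P_0)v-C_3K/n .$$

Let $\bar v$ be the average of $v$ under the prior conditioned on $\mathcal N_t$. Then $\|\bar v\|^2\le K/n$, so (A7) gives $E\exp\{-n(\mathbb P-P_0)\bar v\}\le e^{CK}$. Jensen's inequality, Assumption 3(a) and Markov's inequality show that, with probability at least $1-\delta/4$, simultaneously for all $a$,

$$\int_{\mathcal N_t}\exp\{nx_t(a,P)+n\mathbb Pu\}\,d\Pi\ge\exp\{nt(\psi^*-a)-CM\}. \tag{A11}$$

*Step 3: part (i).* Taking $t=\pm\lambda$ gives $J_1(a)\ge\exp(n\lambda|a-\psi^*|-CM)$ for all $a$. By (A9), $J_1(a)>J_1(\psi^*)$ whenever $|a-\psi^*|>CM/n$, for a suitable $C$. The function $D$ is Lipschitz in $a$ and, for fixed $a$, bounded on $\mathcal P_B$. Thus $J_1$ is continuous and attains its minimum, and every minimizer lies within $CM/n$ of $\psi^*$.

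*Step 4: part (ii).* The function $G(x)=-e^{1/x}$ is increasing and concave on $(0,\infty)$. Let $x_n$ solve $G'(x_n)=x_n^{-2}e^{1/x_n}=n$, so that $x_n\log n\to1$. Put $c_n=G(x_n)-nx_n$. Concavity gives $G(x)\le c_n+nx$. Hence $J_2(a)=\int L_2(a,P)e^{n\mathbb Pu}\,d\Pi$ satisfies, on the event (A9),

$$J_2(\psi^*)\le e^{c_n+CM}. \tag{A12}$$

For large $n$ and $|x-x_n|\le x_n^2$, we have $|G''(x)|=e^{1/x}(x^{-4}+2x^{-3})\le Cn\log^2n$. On this range,

$$G(x)\ge c_n+nx-Cn(x-x_n)^2\log^2n. \tag{A13}$$

Assumption 2 implies $t^2/C\le\Lambda(t\phi)\le Ct^2$ for $|t|\le\lambda$. For large $n$ there is therefore a nonrandom $t\in(0,\lambda)$ with $\Lambda(t\phi)=x_n$, and $t\ge(C\log n)^{-1/2}$. By Hoeffding's inequality, $|\psi^*-\psi_0|\le C\sqrt{M/n}$ with probability at least $1-\delta/4$.

Let $b=M\log^3n/n$, so that $b\le\sqrt{M/n}$. For $a\le\psi^*-b$ and $P\in\mathcal N_t$, (A10) gives $D(a,P)\ge x_t(\psi^*-b,P)$. Moreover, for large $n$,

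$$|x_t(\psi^*-b,P)-x_n|\le C\sqrt{M/n}\le C/\log^3n\le x_n^2 .$$

By the monotonicity of $G$, (A13) and (A11),

$$J_2(a)\ge\exp(c_n+ntb-CM\log^2n).$$

Since $ntb\ge M(\log n)^{5/2}/C$, this exceeds the bound in (A12) once $n\ge n_0$. The negative root of $\Lambda(t\phi)=x_n$ handles $a\ge\psi^*+b$ in the same way. We have used four events, each of failure probability at most $\delta/4$. Continuity of $J_2$ completes the proof. ∎

### A.5 Proofs of the corollaries

*Corollary 1.* For $|t-\theta_0|\le2\Delta$, the vector $\boldsymbol\beta-(t-\theta_0)\boldsymbol\gamma$ has at most $2s$ nonzero entries, all bounded. Consider the event that the prior selects exactly this support and places each coefficient within $1/(2s\sqrt n)$ of its target. It has probability at least $\tfrac14(Cps\sqrt n)^{-2s}$, and on it $\|\mathbf h-\mathbf h_t\|\le1$. The interval for $\sigma^2$ in (8) has prior probability at least $1/(Cn)$. So Assumption 1 holds with $K=Cs\log(np)$, uniformly over $\Theta_s$. Apply Theorem 1 with $\delta=1/n$, and note that the law of $\{(\theta^*-\theta_0)/r,\ r^*/r\}$ does not depend on the parameters. ∎

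*Corollary 2.* For $p\ge4s$ there are at least $\exp\{s\log(p/s)/5\}$ binary vectors of weight $s$ with pairwise Hamming distance at least $s/2$ (Massart, 2007, Lemma 4.10). Since $s\le\sqrt p$ for large $n$, we may take $H=s\log p/10$. Multiply these vectors by $1000\sqrt{2/(c_1s)}$ to obtain $\boldsymbol\gamma_j$, and set $\mathbf g_j=\mathbf U\boldsymbol\gamma_j$.

The separation condition of Theorem 2 holds, and $\|\mathbf g_j\|\le C\sqrt{sn}\le n$ for large $n$. The resulting parameters lie in $\Theta_s$ for large $n$, because $s\to\infty$. The BMA prior gives the empty model probability at least $1/4$, so $K_0=O(\log n)=o(H)$. Both claims follow from Theorem 2. ∎

*Corollary 3.* The prior for each logit is as follows. Choose a set $T$ of covariates and a tensor-product B-spline basis in those covariates, of fixed order greater than $\omega$ and with the same equally spaced knots in each coordinate. If the basis has $k$ elements, give this choice probability proportional to $p^{-3|T|}n^{-2k}$. The empty set has $k=1$. Draw the coefficients independently and uniformly from $[-B',B']$.

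For $|t|\le1$, the logits of $P_t$ are smooth functions of the true logits. They depend on the same $d$ covariates and lie in a fixed Hölder ball. Every function in such a ball is within $Ck^{-\omega/d}$, in supremum norm, of a spline with coefficients bounded by a constant (Schumaker, 2007, Chapter 12). Choose $B'$ larger than that constant plus one.

Take $\nu$ uniform on $\{0,1\}^2$. Choose $B$ large enough that $P_0$ and the support of the prior lie in $\mathcal P_B$ and the bounds on $\phi$ in Assumption 2 hold. The risk difference is a smooth function of a $2\times2$ table whose entries are bounded below. Taylor's theorem and Pinsker's inequality then give Assumption 2 for a small enough constant $\lambda$.

B-splines are nonnegative and sum to one, and the log densities are Lipschitz in the logits. Taking $k$ of order $n^{d/(2\omega+d)}$, with each coefficient within $n^{-1/2}$ of its target, verifies Assumption 3(a) with

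$$K=C\{\log p+n^{d/(2\omega+d)}\log n\}.$$

For part (b), split each coefficient cube into at most $(Cn)^{k/2}$ equal cubes of side at most $n^{-1/2}$. For one logit and large $n$, the square roots of the prior masses of these cubes sum to at most

$$n\sum_Tp^{-3|T|/2}\sum_{k\ge1}n^{-k}(Cn)^{k/4}\le Cn .$$

Products of such cubes for the three logits have $\rho$-diameter $O(n^{-1/2})$, and the corresponding sum is at most $(Cn)^3\le e^K$. Since $K\log^3n=o(\sqrt n)$, Theorem 3 with $\delta=1/n$ gives the result. ∎
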